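# SAFE CONVERGENCE TO THE BEST REACHABLE CVaR-CONSTRAINED POLICY IN A FINITE MDP, FOR ALMOST EVERY RISK TOLERANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A method is given for minimizing expected loss under a conditional-value-at-risk (CVaR) constraint in an unknown finite Markov decision process (MDP) with finitely many cost values and terminating episodes. The policy class is compact and continuously parameterized, and one feasible policy is known. With high probability, every deployed policy is feasible. For all risk tolerances outside a set of measure σ, only Õ(1/((1−α)σ²ε²)) deployed policies ever exceed the target value by more than ε. Here α is the CVaR level, and we omit a polynomial in the size of the MDP and a burn-in term. The target is the global optimum if the known policy visits all that the class can visit. Otherwise it is the optimum of that policy's feasible path component. For strictly positive policies and almost every tolerance, convergence to the set of global optima is almost sure. The powers of ε, σ and 1−α are optimal, and some tolerances must be excluded. The method is model-based and assumes exact planning, so its bounds count episodes and not running time.

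## References Cited

[1] M. Ghavamzadeh and Y. Chow. US Patent 10,311,467 B2, 2019.

[2] Y. Chow, M. Ghavamzadeh, L. Janson, and M. Pavone. Risk-constrained reinforcement learning with percentile risk criteria. JMLR 18(167), 2018.

[3] R. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. J. Banking and Finance 26, 2002.

[4] D. Kim et al. Spectral-risk safe reinforcement learning with convergence guarantees. NeurIPS, 2024.

[5] J. Lee et al. Risk-averse constrained reinforcement learning with optimized certainty equivalents. NeurIPS, 2025.

[6] K. Ren, T. Ni, and M. Kamgarpour. A unified approach to risk-constrained reinforcement learning. arXiv:2612.07728.

[7] C. Lu and H. Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856.

[8] T. Ni and M. Kamgarpour. A safe exploration approach to constrained Markov decision processes. arXiv:2312.00561.

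[9] P. Mestres, A. Marzabal, and J. Cortés. Anytime safe reinforcement learning. arXiv:2504.16417.

[10] T. Liu et al. Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS, 2021.

[11] A. Bura et al. DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. NeurIPS, 2022.

[12] Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. ICML, 2015.

[13] R. Huang, J. Yang, and Y. Liang. Safe exploration incurs nearly no additional sample complexity for reward-free RL. ICLR, 2023.

[14] K. Wang, N. Kallus, and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. ICML, 2023.

[15] Y. Chen. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960.

[16] D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. Operations Research 66, 2018.

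[17] J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. COLT, 2018.

[18] C. Dann, T. Lattimore, and E. Brunskill. Unifying PAC and regret. NeurIPS, 2017.

[19] T. S. Jayram. Hellinger strikes back. APPROX-RANDOM, 2009.

[20] D. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation. NeurIPS, 2024.

[21] M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. Acta Math. 160, 1988.

[22] F. Clarke. A new approach to Lagrange multipliers. Math. Oper. Res. 1, 1976.

[23] T. Cover and J. Thomas. Elements of Information Theory, 2nd ed. Wiley, 2006.

## BACKGROUND

### 1. Technical Field

This work concerns learning a policy under a tail-risk limit when each trial is a live deployment, as in advertising recommendation.

### 2. Background and Relevant Art

An operator who limits the risk of the final policy usually needs the same limit during learning. The operator also pays for every poor policy tried along the way.

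Theorem 1 of Ghavamzadeh and Chow [1], developed further in [2], asserts that a three-time-scale policy gradient recursion converges almost surely to a local saddle point of the CVaR Lagrangian. It is conditional on the limiting multiplier staying below its cap. It gives no rate, no feasibility during learning, and no comparison with distant policies. Moreover, such a saddle point need not exist (Remark 4 below).

Later work on risk constraints includes convergence for tabular policies [4], duality under a constraint qualification [5], and reductions to expected-cost constraints [6]. For chance constraints, Lu and Yi [7] obtain near-optimal bounds with a simulator and a planning oracle, against policies that have a safety margin. These results do not keep every deployed policy feasible. The safe policy gradient methods of [8, 9] do, for expected-cost constraints. They reach stationary points, or need further structure to reach an optimum. Regret of order $\sqrt{n/(1-\alpha)}$ over $n$ episodes is known for unconstrained CVaR [14, 15].

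Two lines of work are closest to the present one.

* Methods for expected-cost constraints achieve $\sqrt n$ regret with no violation [10, 11]. Their analysis mixes a good policy with a strictly feasible one. A parameterized class need not contain that mixture. Even when it does, CVaR is concave in the loss law, so a mixture of feasible policies can be infeasible.
* Safe exploration methods [12, 13] enlarge a certified set and then recommend a policy. They control the quality of that recommendation, and not the loss incurred while exploring.

To our knowledge, no earlier method combines feasibility in every episode with $\sqrt n$ regret for a CVaR constraint over a general policy class.

## BRIEF SUMMARY

In each episode the method deploys the certified policy with the smallest ratio of possible excess loss to uncertainty. Theorem 1 replaces the local, asymptotic conclusion of [1] by feasibility throughout and a finite bound on the number of ε-suboptimal episodes, for almost every tolerance. The comparison is with the exact optimum, taken globally or over a path component, without tightening the constraint. No convexity, differentiability, saddle point or constraint qualification is assumed. Theorem 2 gives lower bounds.

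In return, the method needs a feasible starting policy, an empirical model, and exact optimization over the policy class in that model. It is not a cheap gradient recursion.

The selection rule is a constrained form of information-directed sampling [16, 17], and the guarantee has the uniform-PAC form of [18]. The new step is Propositions 3 and 4, which bound the ratio without mixing policies. As the tolerance grows, the largest attainable probability of visiting a state-action pair can double only a few times. At most tolerances, therefore, good policies slightly inside the constraint reveal almost as much as good policies slightly outside it. Using monotonicity in a parameter to obtain an almost-everywhere estimate is an idea familiar from Struwe [21] and Clarke [22].

## DETAILED DESCRIPTION

The MDP has a fixed nonterminal initial state, a terminal state, and $K$ nonterminal state-action pairs $z$. Each pair has a known list of at most $B$ possible outcomes, an outcome being a cost and a next state. The law $P_z$ of the outcome is unknown.

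The loss $D(\xi)$ of a trajectory $\xi$ is its discounted cost, with discount $\gamma<1$, rescaled affinely to $[0,1]$. The choice $\gamma=1$ is also allowed when the horizon is bounded and time is part of the state. In either case $D$ is a uniform limit of functions of finitely many steps.

A parameter $\theta\in\Theta$ specifies a policy, which may depend on the history of the episode. Let $q_\theta(z)$ be the probability that an episode under $\theta$ visits $z$. In episode $n$ the learner deploys some $\theta_n\in\Theta$ and observes one trajectory. The letters $C$ and $c$ denote positive absolute constants.

### CVaR Optimization Problem

Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. Let
$$V(\theta)=\mathbb E_\theta D,\qquad H_\alpha(\theta,\nu)=\nu+\tau^{-1}\mathbb E_\theta(D-\nu)^+ .$$
By [3], the CVaR of the loss is
$$J(\theta)=\min_\nu H_\alpha(\theta,\nu)=\int_0^1\min\{1,\mathbb P_\theta(D>y)/\tau\}\,dy. \tag{1}$$
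For a risk tolerance $\beta$, the problem of [1] is
$$\min_{\theta\in\Theta}V(\theta)\quad\text{subject to}\quad J(\theta)\le\beta. \tag{2}$$

A starting policy $\theta_0$ is given. The method has two modes, which differ in the part $\operatorname{Reach}(F)$ of a set $F\subset\Theta$ that counts as reachable.

* **Global mode.** Here $\operatorname{Reach}(F)=F$. The *coverage constant* $\kappa$ is the least number $\kappa\ge1$ with $q_\theta(z)\le\kappa q_{\theta_0}(z)$ for all $\theta,z$. It is finite whenever $\theta_0$ gives every action positive probability.
* **Component mode.** Here $\operatorname{Reach}(F)$ is the path component of $\theta_0$ in $F$, and is empty if $\theta_0\notin F$. No coverage is required, and we set $\kappa=1$.

In both modes, define
$$R(b)=\operatorname{Reach}(\{J\le b\}),\qquad V^*(b)=\inf_{\theta\in R(b)}V(\theta).$$
The sets $R(b)$ increase with $b$. In global mode, $V^*(\beta)$ is the value of (2).

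### Calculating the Confidence Widths

Write $h(P,P')=1-\sum_o\sqrt{P(o)P'(o)}$ for the squared Hellinger distance. The proof below uses a truncated form of its known subadditivity [19, 20], which we derive directly.

**Proposition 1.** *Suppose two models satisfy $h(P_z,P'_z)\le r_z$ for all $z$, where $r_z\in(0,1]$. For a trajectory with successive pairs $z_0,z_1,\dots$, put $Y=\min\{1,\sum_t r_{z_t}\}$. Fix a policy, and let $u,u'$ be the means of $Y$ in the two models. Then*
$$\sqrt u\le5\sqrt{u'},\qquad \sqrt{u'}\le5\sqrt u,\qquad \max\{|V-V'|,|J-J'|\}\le7\sqrt{u'/\tau}.$$

*Proof.* Consider the first $m$ steps, where $m\ge1/\min_z r_z$. These steps determine $Y$. Work under the first model, and let $M_t$ be the square root of the likelihood ratio of the second model to the first after $t$ steps. Policy factors cancel. A transition from $z$ therefore multiplies $M_t$ by a variable $W\ge0$ with $\mathbb EW\ge1-r_z$ and $\mathbb EW^2\le1$.

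Let $\psi(x)=((2-x)^+)^2$. For $0\le x\le2$,
$$\mathbb E\psi(xW)\le4-4x(1-r_z)+x^2\le\psi(x)+8r_z .$$
For $x>2$, the final bound follows from $\psi(xW)\le\psi(2W)$.

Stop just before the first transition that would take $\sum_t r_{z_t}$ above 1, or at step $m$ if there is none. The stopped value of $\psi(M_t)$ has mean at most $1+8u$. If the process stops early then $Y=1$, and always $0\le\psi\le4$. Hence $\mathbb E\psi(M_m)\le1+12u$.

Let $h_m=1-\mathbb EM_m$ be the squared Hellinger distance between the two $m$-step laws. Since $\psi(x)\ge3-2x$, we obtain $h_m\le6u$. By symmetry, $h_m\le6u'$.

For any function $f$ of these steps with values in $[0,1]$, the triangle inequality in $\ell^2$ gives
$$\big|\sqrt{\mathbb Ef}-\sqrt{\mathbb E'f}\big|\le\sqrt{2h_m}. \tag{3}$$
Taking $f=Y$ proves the first two claims, because $1+\sqrt{12}<5$.

Suppose the loss depends on $m$ steps. Then (3) gives $|V-V'|\le2\sqrt{2h_m}$. The map $x\mapsto\min\{1,x^2/\tau\}$ is $(2/\sqrt\tau)$-Lipschitz, so (1) and (3) give $|J-J'|\le2\sqrt{2h_m/\tau}$. Both bounds are at most $7\sqrt{u'/\tau}$. Mean and CVaR are 1-Lipschitz in the supremum norm of the loss, so we may let $m\to\infty$. ∎

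Fix a failure probability $p\in(0,1)$. Define the nonincreasing sequence
$$r(0)=1,\qquad r(k)=\min\Big\{1,\frac{(B+2)\log(k+1)+\log(2K/p)}{k}\Big\}\quad(k\ge1).$$
Before episode $n$, let $N_z$ count the past visits to $z$. Let $\hat P_z$ be the empirical outcome law, chosen arbitrarily if $N_z=0$, and set $r_z=r(N_z)$.

Let $\hat V_n,\hat J_n,\hat u_n$ be the values of $V,J,\mathbb EY$ in the empirical model. Let $u_n$ be $\mathbb EY$ in the true model. The *width* of a policy is the computable number
$$w_n(\theta)=7\sqrt{\hat u_n(\theta)/\tau}.$$
Call episode $n$ *valid* if $h(\hat P_z,P_z)\le r_z$ for all $z$. In a valid episode, Proposition 1 gives, for all policies at once,
$$|\hat V_n-V|\le w_n,\qquad|\hat J_n-J|\le w_n,\qquad \tfrac75\sqrt{u_n/\tau}\le w_n\le35\sqrt{u_n/\tau}. \tag{4}$$

### Optimization Algorithm

**Assumption 1.** $\Theta$ is a compact subset of a Euclidean space, and each action probability is continuous in $\theta$.

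**Assumption 2.** For some $\bar T\ge1$ and all $\theta,z$, the expected number of visits to $z$ in an episode is at most $\bar Tq_\theta(z)$.

**Assumption 3.** $J(\theta_0)\le\beta$ and $\kappa<\infty$.

Assumption 2 holds with $\bar T=1$ when time is part of the state. It also holds for a compact continuous class of proper stationary policies, as in [1]. In that case the expected time to termination from each pair is continuous in $\theta$, hence bounded, and the Markov property applies at the first visit.

The algorithm need not know $\bar T$ or $\kappa$. It takes any guess $\bar\kappa\ge1$ for $\kappa$, with $\bar\kappa=1$ in component mode.

Put $\ell(x)=4+\log^+(1/x)$ and $\varphi(x)=x\,\ell(x)^3$. The function $\varphi$ is continuous and strictly increasing, with $\varphi(0+)=0$. It satisfies
$$\varphi(x)\ge64x,\qquad \varphi(sx)\ge s\varphi(x)\quad(0<s\le1),\qquad\varphi(x/8)\le\varphi(x)/2. \tag{5}$$

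> **Algorithm 1**
>
> **Input:** the policy class, $\theta_0,\alpha,\beta,p,\bar\kappa$, and the mode.
>
> **For** $n=1,2,\dots$:
>
> 1. **Certified set.** $S_n=\{\hat J_n+w_n\le\beta\}\cup\{\theta_0\}$.
> 2. **Optimistic value.** $O_n=\operatorname{Reach}(\{\hat J_n-w_n\le\beta\}\cup\{\theta_0\})$ and $\underline v_n=\inf_{O_n}(\hat V_n-w_n)$.
> 3. **Policy update.** With $\Delta_n=\hat V_n+w_n-\underline v_n$, choose
> $$\theta_n\in\arg\min_{\theta\in S_n}\frac{\min\{\Delta_n(\theta),\bar\kappa^{-1/2}\}}{\varphi(w_n(\theta))}.$$
> 4. **Model update.** Deploy $\theta_n$ once and record the outcomes.

The functions $V,J,\hat V_n,\hat J_n,w_n$ are continuous. Every trajectory contains a pair, so $\min_\Theta w_n>0$. The minimum in line 3 is therefore attained.

### Convergence of the Algorithm

**Theorem 1.** *Let Assumptions 1–3 hold. For each $\sigma\in(0,1)$ there is a set $\mathcal N_\sigma$ of tolerances, of Lebesgue measure at most $\sigma$, with the properties below. It depends only on the MDP, the policy class, $\theta_0$, $\alpha$ and the mode.*

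*(a) On an event of probability at least $1-p$, we have $J(\theta_n)\le\beta$ for every $n$.*

*(b) On the same event, if $\beta\notin\mathcal N_\sigma$, then for every $\varepsilon\in(0,1]$,*
$$\#\{n:V(\theta_n)>V^*(\beta)+\varepsilon\}\le\frac{CK^4\bar T^2B\,\mathcal L^{10}}{\tau\sigma^2}\,\max\Big\{1,\frac{\kappa}{\bar\kappa}\Big\}\max\Big\{\frac1{\varepsilon^2},\bar\kappa\Big\}, \tag{6}$$
*where $\mathcal L=\log\big(2K\bar TB\kappa\bar\kappa/(\tau\sigma\varepsilon p)\big)$.*

*(c) Suppose that the mode is global, that all action probabilities are positive, and that $\beta$ lies outside the null set $\bigcap_{k\ge2}\mathcal N_{1/k}$. Then almost surely only finitely many $\theta_n$ are infeasible, and the distance from $\theta_n$ to the set of global minimizers of (2) tends to zero.*

Part (c) covers the Boltzmann policies of [1]. The algorithm does not use $\sigma$ or $\varepsilon$. When $\bar\kappa=\kappa$, coverage enters the $\varepsilon^{-2}$ term only through a logarithm.

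The proof needs three further propositions. For $E\subset\Theta$ and $\delta\in(0,1]$, define
$$\Psi_\delta(E)=\sum_z\log\Big(1+\frac{\sup_{\theta\in E}q_\theta(z)}{\vartheta_\delta}\Big),\qquad\vartheta_\delta=\frac{\tau\delta^2}{2000^2K\bar T}.$$
A supremum over the empty set is zero. This potential is monotone in $E$ and does not depend on the data. With $\ell_*=\log(2K\bar T/\tau)$,
$$0\le\Psi_\delta\le CK\ell_*\ell(\delta). \tag{7}$$
Set $a=1/(1400\sqrt{K\bar T})$.

**Proposition 2.** *Let $E\subset E'$ and $\Psi_\delta(E')-\Psi_\delta(E)\le1$. In a valid episode, $\sup_Ew_n\le a\delta$ implies $\sup_{E'}w_n\le\delta/16$.*

*Proof.* The definition of $Y$ and Assumption 2 give
$$\max_z q_\theta(z)r_z\le u_n(\theta)\le\bar T\sum_zq_\theta(z)r_z. \tag{8}$$
Each summand of $\Psi_\delta$ increases by at most 1. Hence $\sup_{E'}q_\theta(z)\le e(\vartheta_\delta+\sup_Eq_\theta(z))$ for every $z$. By (8),
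$$\sup_{E'}u_n\le eK\bar T\big(\vartheta_\delta+\sup_Eu_n\big).$$
Now (4) yields
$$\sup_{E'}w_n\le58\sqrt{K\bar T\vartheta_\delta/\tau}+42\sqrt{K\bar T}\sup_Ew_n\le\frac\delta{32}+\frac\delta{32}.\qquad∎$$

Fix $\delta_0>0$ with $\varphi(\delta_0)\le1$. Put
$$\delta_j=8^{-j}\delta_0,\qquad g_j=\varphi(\delta_j)/\varphi(\delta_0).$$
By (5), $g_0=1$, $2g_{j+1}\le g_j$ and $g_j\ge64\delta_j$. For an integer $i$, let
$$E_i(b,v)=\{\theta\in R((i+2)\delta_0):\ J(\theta)\le b,\ V(\theta)\le v\}.$$
Call a tolerance $\beta\in[i\delta_0,(i+1)\delta_0)$ *regular* if it meets three conditions.

* **(R1)** $J(\theta_0)\le\beta-\delta_0$.
* **(R2)** $\Psi_{\delta_0}(R(\beta+2\delta_0))-\Psi_{\delta_0}(R(\beta-\delta_0))\le1$.
* **(R3)** For every $j\ge1$,
$$\int_0^2\big[\Psi_{\delta_j}(E_i(\beta+\delta_j,v))-\Psi_{\delta_j}(E_i(\beta-\delta_j,v))\big]\,dv<g_j.$$

**Proposition 3.** *The tolerances $\beta\ge J(\theta_0)$ that are not regular have measure at most $C_1K\ell_*\varphi(\delta_0)$, for an absolute constant $C_1\ge2$.*

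*Proof.* Condition (R1) excludes measure $\delta_0$. The function $b\mapsto\Psi_{\delta_0}(R(b))$ is nondecreasing. By (7), the left side of (R2) has integral over $\beta\in\mathbb R$ at most $3\delta_0\cdot CK\ell_*\ell(\delta_0)$. Markov's inequality gives the required bound for (R2).

For (R3), fix $j\ge1$ and define the nondecreasing functions
$$\Gamma_i(b)=\int_0^2\Psi_{\delta_j}(E_i(b,v))\,dv,\qquad\Gamma(b)=\int_0^2\Psi_{\delta_j}(R(b)\cap\{V\le v\})\,dv.$$
The definition of $E_i$ and the monotonicity of $R$ give
$$\Gamma_i((i+2)\delta_0)=\Gamma((i+2)\delta_0),\qquad\Gamma_i((i-1)\delta_0)\ge\Gamma((i-1)\delta_0).$$
Since $\delta_j\le\delta_0$, it follows that
$$\int_{i\delta_0}^{(i+1)\delta_0}[\Gamma_i(\beta+\delta_j)-\Gamma_i(\beta-\delta_j)]\,d\beta\le2\delta_j\big[\Gamma((i+2)\delta_0)-\Gamma((i-1)\delta_0)\big].$$
In the sum over $i$, each increment of $\Gamma$ is counted three times. By (7), the sum is at most $CK\ell_*\delta_j\ell(\delta_j)$. Condition (R3) therefore fails at scale $j$ on a set of measure at most
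$$\frac{CK\ell_*\delta_j\ell(\delta_j)}{g_j}=\frac{CK\ell_*\varphi(\delta_0)}{\ell(\delta_j)^2}.$$
Since $\ell(\delta_j)\ge4+2j$, summing over $j$ completes the proof. ∎

**Proposition 4.** *Let $\beta$ be regular, and put*
$$\Lambda=\frac{4\max\{1,\sqrt{\kappa/\bar\kappa}\}}{a\,\varphi(\delta_0)}.$$
*In every valid episode, the minimum in line 3 of Algorithm 1 is at most $\Lambda$.*

*Proof.* Drop the subscript $n$. By (4),
$$\{J+2w\le\beta\}\subset S,\qquad O\subset\{J\le\beta+2w\}. \tag{9}$$
Suppose, for a contradiction, that $\Lambda\varphi(w)<\min\{\Delta,\bar\kappa^{-1/2}\}$ throughout $S$.

The second term of the minimum gives $\varphi(w)<a\varphi(\delta_0)/\sqrt\kappa$. By (5),
$$w<a\delta_0/\sqrt\kappa\quad\text{on }S. \tag{10}$$
For the first term, note that $\Delta\le V+2w-\underline v$, that $w\le\varphi(w)$, and that $\Lambda\ge4$. Hence $\frac12\Lambda\varphi(w)<V-\underline v$ on $S$. If also $V\le\underline v+2g_j$, then $\varphi(w)<a\varphi(\delta_j)$. Thus
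$$w<a\delta_j\quad\text{on }S\cap\{V\le\underline v+2g_j\}. \tag{11}$$

Let $\beta\in[i\delta_0,(i+1)\delta_0)$ and $U=R((i+2)\delta_0)$, so that $R(\beta+\delta_0)\subset U\subset R(\beta+2\delta_0)$. We first show that
$$O\subset U\quad\text{and}\quad\sup_Uw\le\delta_0/16. \tag{12}$$

*Case 1: global mode.* By (8), $u(\theta)\le\kappa K\bar Tu(\theta_0)$ for every $\theta$. By (4) and (10),
$$w(\theta)\le25\sqrt{\kappa K\bar T}\,w(\theta_0)\le\delta_0/16.$$
Together with (9), this proves (12).

*Case 2: component mode.* A policy in $R(\beta-\delta_0)$ with $w\le\delta_0/2$ belongs to $S$, and so has $w<a\delta_0$ by (10). Thus $w$ omits the interval $[a\delta_0,\delta_0/2]$ on $R(\beta-\delta_0)$. This set is path connected, and it contains $\theta_0$ by (R1). Since $w(\theta_0)<a\delta_0$, we have $w<a\delta_0$ on the whole set. Condition (R2) and Proposition 2 then give $w\le\delta_0/16$ on $R(\beta+2\delta_0)$.

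Now take a path in $O$ starting at $\theta_0$. By (9), it stays in $R(\beta+\delta_0)$ up to and including the first time that $w=\delta_0/2$. But $w\le\delta_0/16$ on that set, so there is no such time. Hence $O\subset R(\beta+\delta_0)$, which proves (12).

*Passage to finer scales.* For each $j\ge1$, choose
$$v_j\in[\underline v+g_j,\ \underline v+2g_j]$$
at which the integrand in (R3) is at most 1. Such a point exists for the following reason. The interval has length $g_j$, and it lies in $(-\infty,2]$ because $\underline v\le V(\theta_0)\le1$. The integrand is nonnegative and vanishes for $v<0$. If it exceeded 1 on the whole interval, (R3) would fail.

Set $E_0^+=U$, and $E_j^\pm=E_i(\beta\pm\delta_j,v_j)$ for $j\ge1$. The levels $v_j$ are nonincreasing, so $E_j^-\subset E_j^+\subset E_{j-1}^+$. We claim that
$$\sup_{E_j^+}w\le\delta_j/16=\delta_{j+1}/2\qquad(j\ge0). \tag{13}$$
For $j=0$ this is (12). Suppose it holds for $j-1$. Every policy in $E_j^-$ then has $J+2w\le\beta$, and so belongs to $S$. By (11), $w<a\delta_j$ on $E_j^-$. The choice of $v_j$ and Proposition 2 now give (13) for $j$. This argument also applies when $E_j^-$ is empty.

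*The contradiction.* Since $\min_\Theta w>0$, there is $\theta^\circ\in O$ with $\hat V(\theta^\circ)-w(\theta^\circ)\le\underline v+w(\theta^\circ)$. It satisfies
$$V(\theta^\circ)\le\underline v+3w(\theta^\circ),\qquad J(\theta^\circ)\le\beta+2w(\theta^\circ).$$
By (12), $\theta^\circ\in E_0^+$. If $\theta^\circ\in E_j^+$, then (13) gives $J(\theta^\circ)\le\beta+\delta_{j+1}$ and $V(\theta^\circ)\le\underline v+g_{j+1}\le v_{j+1}$. So $\theta^\circ\in E_{j+1}^+$.

Hence $\theta^\circ$ lies in every $E_j^+$, and (13) forces $w(\theta^\circ)=0$. This is impossible. ∎

**Proof of Theorem 1.** Choose $\delta_0$ so that $\varphi(\delta_0)=\sigma/(C_1K\ell_*)$. Let $\mathcal N_\sigma$ be the exceptional set of Proposition 3. Then
$$\Lambda^2\le CK^3\bar T\ell_*^2\sigma^{-2}\max\{1,\kappa/\bar\kappa\}. \tag{14}$$

**Step 1 (Feasibility).** The successive outcomes at a pair may be generated in advance as an i.i.d. sequence. For the empirical law $\hat P$ of $k$ draws from a law $P$ on at most $B$ points, the method of types [23, Theorem 11.2.1] gives
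$$\Pr\{\mathrm{KL}(\hat P\|P)>t\}\le(k+1)^Be^{-kt}.$$
Since $h\le\min\{1,\mathrm{KL}\}$, the radius $r(k)$ fails at a given pair with probability at most $p/(2K(k+1)^2)$. All episodes are therefore valid with probability at least $1-p/2$. In a valid episode, every policy of $S_n$ is feasible by (4) and Assumption 3.

**Step 2 (Excess loss is controlled by width).** In a valid episode, $R(\beta)\subset O_n$, so $\underline v_n\le V^*(\beta)$. Hence $V-V^*(\beta)\le\Delta_n$. For $\beta\notin\mathcal N_\sigma$, Proposition 4 gives
$$\min\{V(\theta_n)-V^*(\beta),\ \bar\kappa^{-1/2}\}\le\Lambda\varphi(w_n(\theta_n)). \tag{15}$$

**Step 3 (Few episodes have large width).** Let $X_n\in[0,1]$ be $1/K$ times the sum of $r_z$ over the distinct pairs visited in episode $n$. Its conditional mean, given the past, is
$$\bar X_n=\frac1K\sum_zq_{\theta_n}(z)r_z.$$
For an integer $s\ge1$, let $I_s=\{n:\bar X_n\ge2^{-s}\}$. Membership in $I_s$ is determined before the episode. Also, $\mathbb E[e^{-X_n}\mid\text{past}]\le e^{-\bar X_n/2}$.

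Apply the maximal inequality for nonnegative supermartingales, and take a union bound over $s$. With probability at least $1-p/2$,
$$\sum_{n\in I_s,\ n\le N}(\bar X_n/2-X_n)\le\log(2^{s+1}/p)\quad\text{for all }s,N.$$
The event in the theorem is the intersection of this event with that of Step 1. Part (a) follows.

Consider the first $m$ episodes of $I_s$. The $k$-th of these that visits $z$ starts with $N_z\ge k-1$. Their values of $X_n$ therefore sum to at most $\sum_{k<m}r(k)$, and so
$$m2^{-s-1}\le CB\log^2(2Km/p)+\log(2^{s+1}/p).$$
It follows that $|I_s|\le C2^sB\log^2(2^{s+1}KB/p)$.

By (4) and (8), $w_n(\theta_n)\ge x$ implies $\bar X_n\ge\tau x^2/(35^2K\bar T)$. Thus, for every $x\in(0,1]$,
$$\#\{n:w_n(\theta_n)\ge x\}\le\frac{CK\bar TB}{\tau x^2}\log^2\frac{2K\bar TB}{\tau xp}. \tag{16}$$

**Step 4 (Counting suboptimal episodes).** Put
$$t=\min\{\varepsilon,\bar\kappa^{-1/2}\}/\Lambda,\qquad x=t/(125\,\ell(t)^3).$$
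Then $\ell(x)\le4\ell(t)$, so $\varphi(x)<t$. By (15), every episode counted in (6) has $w_n(\theta_n)\ge x$. Substituting (14) and $\ell(t)\le C\mathcal L$ into (16) proves (b).

**Step 5 (Almost sure convergence).** Assume the hypotheses of (c). If some policy can visit $z$, a fixed finite path to $z$ has positive probability under every policy. By compactness, $\inf_\theta q_\theta(z)>0$. Such a pair is therefore visited infinitely often almost surely. Any other pair keeps $r_z=1$, which is always a valid radius.

The failure probabilities in Step 1 are summable in $k$. By the Borel–Cantelli lemma, almost surely all but finitely many episodes are valid. In addition, (4) and (8) give $\sup_\Theta w_n\to0$.

Hence $\theta_n$ is eventually feasible, and (15) gives $V(\theta_n)\to V^*(\beta)$. By continuity, every limit point solves (2). Compactness of $\Theta$ completes the proof. ∎

**Remark 1 (Regret).** Take $\bar\kappa=\kappa$ and $\beta\notin\mathcal N_\sigma$. Integrating the minimum of $n$ and the bound (6) over $\varepsilon$ gives, on the event of the theorem and for all $n$,
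$$\sum_{k\le n}\big(V(\theta_k)-V^*(\beta)\big)^+=\tilde O\Big(\frac{K^2\bar T}{\sigma}\sqrt{\frac{Bn}{\tau}}+\frac{\kappa K^4\bar T^2B}{\tau\sigma^2}\Big).$$

**Remark 2 (Avoiding the exceptional set).** The set $\mathcal N_\sigma$ is unknown to the operator. Suppose $J(\theta_0)\le\beta-s$ for some $s>0$, and run the algorithm at a tolerance drawn uniformly from $[\beta-s,\beta]$. With probability at least $1-p-\sigma/s$, every deployed policy is feasible and (6) holds with $V^*(\beta-s)$ as the target.

**Remark 3 (A global saddle point).** In global mode $V^*$ is bounded and monotone on the feasible tolerances. So
$$\lambda^*=\sup_{b>\beta}\frac{V^*(\beta)-V^*(b)}{b-\beta}$$
is finite for almost every such $\beta$; compare [22]. Let $L^+=V+\lambda(H_\alpha-\beta)^+$. Since $J\le H_\alpha$, we have $L^+(\theta,\nu,\lambda^*)\ge V^*(\beta)$ for all $\theta,\nu$.

Let $\theta^*$ be a limit point in (c), and let $\nu^*$ minimize $H_\alpha(\theta^*,\cdot)$. Then $L^+(\theta^*,\nu^*,\lambda)=V^*(\beta)$ for every $\lambda\ge0$. Thus $(\theta^*,\nu^*,\lambda^*)$ is a global saddle point of $L^+$.

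### Two-Switch Problem

A family of one-step problems shows which features of Theorem 1 are necessary. Call a learner *safe* if, in every model where $\theta_0$ is feasible, it deploys only feasible policies with probability at least $3/4$. Algorithm 1 is safe when $p\le1/4$.

**Theorem 2.** *Let $\tau\le1/2$, $0<\sigma\le1/32$ and $0<\varepsilon\le1/40$. Each statement below holds on a problem with $K=4$, $B=3$ and $\bar T=1$, for every safe learner.*

*(a) In either mode, for each $\beta$ in an interval of length $\sigma$, with probability at least $1/2$ the first $\lfloor c/(\tau\sigma^2\varepsilon^2)\rfloor$ policies all have $V>V^*(\beta)+\varepsilon$. The coverage constant of this problem is at most 9.*

*(b) In global mode with any prescribed coverage constant $\kappa\ge4$, for each $\beta$ in an interval of length $\sigma$, with probability at least $1/2$ the first $\lfloor c\kappa/(\tau\sigma^2)\rfloor$ policies all have $V>V^*(\beta)+1/8$. For $\kappa=\infty$, this holds for the entire sequence.*

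*(c) There is a tolerance at which, with probability at least $1/2$, every deployed policy has $V\ge V^*(\beta)+1/32$. In this problem all policies are positive and feasible, $\Theta=[0,1]$, and $\theta_0$ is strictly feasible.*

For MDPs of fixed size, (6) with $\bar\kappa=\kappa$ is therefore optimal in $\varepsilon,\tau,\sigma$ and $\kappa$, up to logarithms. The powers of $K$, $\bar T$ and $B$ are not claimed to be optimal.

*Proof.* An action is a pair of bits $(a_1,a_2)$. The model has two parameters $m,s\ge0$.

* With probability $1-\tau$, the loss is $a_2/2$.
* With probability $\tau$, the loss is $1$ with conditional probability $\frac14+ma_1+2s$, and is $\frac12$ otherwise.

Let $f(\theta)=\Pr(a_1=1)$ and $g(\theta)=\Pr(a_2=1)$. The second branch is an upper $\tau$-tail of the loss, so
$$J=\tfrac58+\tfrac m2f+s,\qquad V=\tau J+\tfrac{1-\tau}2g. \tag{17}$$
All conditional probabilities used below lie in $[\frac14,\frac34]$. For parameters $x,y$ in this range, the Bernoulli divergence is at most $6(x-y)^2$. Throughout, $\theta_0=0$.

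Each case compares a true model with an alternative in which $\theta_0$ is feasible and all policies in a set $F$ are infeasible. Suppose an episode with $\theta\notin F$ has divergence at most $\iota$ between the two models. Stop the record when a policy in $F$ is first chosen, or after $n$ episodes. The stopped records have divergence at most $n\iota$.

If $n\iota\le1/8$, Pinsker's inequality bounds their total variation distance by $1/4$. Safety in the alternative then shows that, in the true model,
$$\Pr\{\theta_1,\dots,\theta_n\notin F\}\ge\tfrac12. \tag{18}$$

*Case (a).* Take $\Theta=[0,1]$ and independent bits with $f=\frac14+\frac\theta2$ and $g=\frac34-\frac\theta2$. The true model has $m=8\sigma$ and $s=0$. By (17), $J(\theta)=J(0)+2\sigma\theta$ and $V'\le-1/16$.

For $\beta\in J(0)+[\sigma,2\sigma]$, the optimum is $\theta^*=(\beta-J(0))/(2\sigma)$. Every policy outside $F=\{\theta\ge\theta^*-16\varepsilon\}$ has excess loss greater than $\varepsilon$. The alternative $s=33\sigma\varepsilon$ makes $F$ infeasible and keeps $\theta_0$ feasible. Apply (18) with $\iota=24\tau s^2$.

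*Case (b).* Take $\Theta=\{0,1\}$ and $a_2=1-a_1$, with $f(0)=1/\kappa$ and $f(1)=1$. The true model has $m=s=0$. For $\beta\in\frac58+[\sigma,2\sigma]$, both policies are feasible and $V(0)-V(1)\ge3/16$.

The alternative $m=8\sigma$ makes $F=\{1\}$ infeasible and keeps $\theta_0$ feasible. Apply (18) with $\iota=384\tau\sigma^2/\kappa$. For $\kappa=\infty$, we have $\iota=0$ and may let $n\to\infty$.

*Case (c).* Take $\Theta=[0,1]$ and independent bits, with $g$ as in (a) and $f=\frac34-2((\frac12-\theta)^+)^2$. The true model has $m=1/4$ and $s=0$. Let $\beta=J(1)$.

On $F=[\frac12,1]$ we have $J=\beta$. Outside $F$, (17) gives $V-V(1)\ge1/32$. Every sufficiently small $s>0$ makes $F$ infeasible and keeps $\theta_0$ feasible. So (18) holds for every $n$, and we let $n\to\infty$. ∎

**Remark 4 (The Lagrangian of [1] may have no local saddle point).** In the true model of Case (c), take instead $f=\frac14+\theta-\frac{\theta^2}2$, and let $J(0)<\beta<J(1)$. The policies are smooth and positive, and $V$ is strictly decreasing. The unique minimizer of the convex function $H_\alpha(\theta,\cdot)$ is $1/2$.

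Suppose $L=V+\lambda(H_\alpha-\beta)$ has a local saddle point $(\theta^*,\nu^*,\lambda^*)$ with $\lambda^*$ below its cap. Maximality in $\lambda$ gives $H_\alpha\le\beta$ and $\lambda^*(H_\alpha-\beta)=0$ at that point.

If $\lambda^*=0$, local minimality forces $\theta^*=1$, which is infeasible. If $\lambda^*>0$, then $\nu^*=1/2$ and $J(\theta^*)=\beta$, so $\theta^*$ is interior. But $L(\cdot,\frac12,\lambda^*)$ is strictly concave and has no interior local minimum.

So no such saddle point exists at any tolerance in this interval. Theorem 1(c) applies at almost all of them.

## CLAIMS

For a finite MDP with finitely many cost values, under Assumptions 1–3 and with exact planning, the following have been proved.

1. With probability at least $1-p$, Algorithm 1 never deploys a policy that violates the CVaR constraint.
2. Outside a set of tolerances of measure $\sigma$, it obeys (6) on the same event. The target is the global optimum in global mode, and the optimum of the initial feasible path component in component mode.
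3. In global mode with positive policies, it converges almost surely to the set of global optima, at almost every tolerance.
4. No safe learner improves the powers of $\varepsilon$, $1-\alpha$, $\sigma$ or $\kappa$, and no safe learner converges almost surely to the optimum at every tolerance.
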